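# Kernel Density Correlation Registration with Vanishing Errors: Conditions for Convergence to a Local Minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh, Arora and Ahuja register images by minimizing a kernel density correlation (KDC) energy with iteratively reweighted least squares (IRLS). They state that the iterates converge to a local minimum. We show that this can fail on an open set of initial maps, and we prove a replacement. It covers Gaussian and Gaussian-windowed algebraic kernels in any dimension, with no exceptional images, parameters or initial maps. It also covers piecewise algebraic kernels in rectified stereo, under mild conditions on the data term.

For these kernels the iterates converge under arbitrary vanishing errors, summable or not. If the errors have a random component whose radius decreases no faster than a multiple of 1/log k, the limit is almost surely a strict local minimum, however degenerate the other critical points are. The exponent of the logarithm is optimal for this class of errors. Finally, on a single scanline the exact iterates converge for every convex kernel profile with a locally Lipschitz derivative, provided the kernel windows cover the target range.

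## 1. Introduction

Non-rigid registration seeks a map from the pixels of a reference image into a target image. The energy proposed in [1] adds a KDC data term to a redescending smoothness prior, and is minimized through quadratic upper bounds. Theorem 4.1 of [1] asserts that the iterates converge to a local minimum whenever the kernel profile is convex and non-decreasing. Three difficulties remain. The proof assumes that a limit point is isolated. It infers minimality from a vanishing gradient. It also treats each linear system as solved exactly, although the implementation uses an iterative solver.

Two classes of methods are available for proving convergence. The first uses the Łojasiewicz inequality [2, 3]. It applies to mean shift with smooth subanalytic kernels [5], which is the case of one reference pixel. It tolerates errors under relative or summability conditions [3, 4], and its conclusion is that the limit is a critical point.

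The second class uses finiteness of the critical set [6]. Finiteness was proved in 2026 for homoscedastic Gaussian mixtures by Wang, using Ax's theorem [9] (see the accounts in [7, 8]). Okuno [7] and Améndola and Rodriguez [8] extended this to all Gaussian mixtures, and [8] also treats certain polynomial-exponential and generalized Gaussian mixtures.

Neither class gives minimality. Noise or a random start is known to exclude linearly unstable critical points [10, 11, 12], and some non-strict saddles are avoided as well [13]. A degenerate inflection point, however, can attract an open set.

We make three contributions. Firstly, we prove that the KDC energy has finitely many critical points in the range of the target image, for the kernels of Definition 3.1. These include algebraic kernels, for which the energy is not an exponential mixture. Secondly, for the same kernels we prove convergence under all vanishing errors, and convergence to a strict local minimum under slowly vanishing random errors. Finally, for scanlines we prove convergence of the exact algorithm with no algebraic or analytic assumption on the kernel.

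Section 2 fixes the model and the standing assumptions. Section 3 treats critical points, and Section 4 gives the main theorem and its sharpness. Section 5 turns to applications. The proofs are in the Appendix.

## 2. The Registration Energy

Let the reference pixels be the $n$ vertices of a neighborhood graph. Let $y_j\in\mathbb R^d$ be the finitely many target positions and $Y$ their convex hull. A map $D$ is a point of $\mathbb R^N$, $N=nd$. General registration has $d=2$, and rectified stereo has $d=1$. Up to a constant, the energy of [1] is

$$E(D)=\sum_i f_i(D(i))+\alpha_0\sum_{i\sim l}\Big(1-e^{-\|D(i)-D(l)\|^2/\sigma_d^2}\Big),\qquad f_i(z)=-\sum_j c_{ij}K_s\Big(-\frac{\|z-y_j\|^2}{\sigma_s^2}\Big).\tag{1}$$

Here $\alpha_0,\sigma_s,\sigma_d>0$. The images enter through the intensity affinities $c_{ij}\ge0$. We call $\omega(u)=K_s'(-u)$, $u\ge0$, the weight function, and assume the following throughout.

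- **(A1)** $K_s$ is convex and non-decreasing, and $\omega$ is locally Lipschitz.
- **(A2)** The neighborhood graph is connected.
- **(A3)** For some pixel $i$, $\sum_j c_{ij}\,\omega(\|z-y_j\|^2/\sigma_s^2)>0$ for all $z\in Y$.

Assumption (A3) makes the linear systems nonsingular. It is automatic if $\omega>0$ and some $c_{ij}>0$.

At a map $D$, the IRLS weights are

$$w^d_{ij}=c_{ij}\sigma_s^{-2}\,\omega(\|D(i)-y_j\|^2/\sigma_s^2),\qquad w^s_{il}=\alpha_0\sigma_d^{-2}\,e^{-\|D(i)-D(l)\|^2/\sigma_d^2}.$$

The update $T(D)$ minimizes over $D'$ the quadratic

$$Q(D'|D)=\sum_{i,j}w^d_{ij}\|D'(i)-y_j\|^2+\sum_{i\sim l}w^s_{il}\|D'(i)-D'(l)\|^2 .$$

Projecting each $D'(i)$ onto $Y$ increases no term, so we take $T(D)\in Y^n$.

Let $A(D)$ be the matrix of the quadratic part of $Q$. By (A2) and (A3), there is a compact convex neighborhood $U$ of $Y^n$ on which $a_-I\preceq A\preceq a_+I$ with $a_->0$. On $U$ the minimizer is unique, $T$ is Lipschitz, and

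$$\nabla E(D)=2A(D)\,(D-T(D)).\tag{2}$$

Thus the critical points in $U$ are the fixed points of $T$, and they lie in $Y^n$.

Write $\Delta(D)=\|T(D)-D\|$. Convexity gives the bound $E(D')-E(D)\le Q(D'|D)-Q(D|D)$ of [1]. Completing the square, we obtain

$$E(T(D)+e)\le E(D)-a_-\Delta(D)^2+a_+\|e\|^2\qquad(D\in U,\ e\in\mathbb R^N).\tag{3}$$

## 3. Critical Points of the Energy

**Definition 3.1 (Admissible data term).** Suppose that

$$\omega(u)=g_0(u)+\sum_{t=1}^{L}g_t(u)e^{-\lambda_tu},$$

where each $g_t$ is continuous and semialgebraic (that is, piecewise algebraic) on $[0,\infty)$, and $g_t>0$, $\lambda_t>0$ for $t\ge1$. The data term is *admissible* in either of two cases:

- **(K1)** $L\ge1$, with $d$ arbitrary.
- **(K2)** $L=0$, $d=1$, and some $f_i$ is not affine on any nondegenerate subinterval of $Y$.

The Gaussian kernel used in [1] satisfies (K1). Section 5.1 checks (K2) for several standard robust kernels.

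**Theorem 3.2.** *If the data term is admissible, then $E$ has finitely many critical points in $U$.*

*Proof.* See Appendix A.

The use of Ax's theorem along a critical arc is Wang's idea, and the purely Gaussian case is close to [7, 8]. In that case the fixed point equation expresses $D$ rationally in the exponentials. This fails once the kernel has an algebraic part. We replace it by a symplectic dimension count, which uses only that all exponential terms have the same sign.

The restriction $d=1$ in (K2) cannot simply be removed. Take one reference pixel, equally weighted targets $(\pm1,0)$ and $(0,\pm1)$, and $K_s(-u)=(1-u)_+^3$. Put $v=\|z\|^2$ and $b=\sigma_s^2-1-v$. Where all four targets are in range, $E$ is a negative multiple of $b^3+6bv$. For $\sigma_s^2=2.98$, the whole circle $v=0.18$ is critical, and vanishing errors can carry the iterates around it forever.

## 4. Convergence of the Variational Algorithm

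We study the iteration

$$D_{k+1}=T(D_k)+e_k,\tag{4}$$

where $e_k$ collects solver error and any deliberate perturbation. The algorithm analyzed in [1] has $e_k=0$.

**Definition 4.1 (Random component).** Random errors $e_k$ have a *random component of radius $\varepsilon_k$* if there is a constant $p>0$ with the following property. For every $k$, the conditional law of $e_k$ given $D_0,\dots,D_k$ is at least $p$ times the uniform law on the ball $\{\|e\|\le\varepsilon_k\}$. The radii $\varepsilon_k$ are deterministic, positive and non-increasing, and tend to zero.

The errors need not be independent or centered. Apart from the uniform component, an adversary may choose them.

**Theorem 4.2 (Main theorem).** *Let the data term be admissible, and let $D_0$ be arbitrary.*

*(a) If $e_k\to0$, then $D_k$ converges to a critical point of $E$.*

*(b) Suppose that $e_k\to0$ almost surely, and that the errors have a random component of radius $\varepsilon_k$ with*

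$$\liminf_{k\to\infty}\ \varepsilon_k\log k>0.$$

*Then $D_k$ converges almost surely to a strict local minimum of $E$.*

*Proof.* See Appendix B.

Given Theorem 3.2, part (a) follows from a Lyapunov argument familiar in stochastic approximation [14]. Part (b) assumes nothing about Hessians. In the spirit of [15], we bound the probability of escaping from a non-minimum by the probability of following one controlled path. The key point is that errors of size $\varepsilon$ can steer the iterates out of a small fixed ball in $\eta/\varepsilon$ steps, with $\eta$ as small as we please.

Neither the randomness nor the exponent of the logarithm can be dispensed with.

**Theorem 4.3 (Sharpness).** *Let $d=1$ and let the kernels be Gaussian.*

*(a) For every connected neighborhood graph there are images and a bandwidth $\sigma_s$ such that, for all $\alpha_0$ and $\sigma_d$, the exact iterates converge from a nonempty open set of initial maps to a point that is not a local minimum.*

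*(b) For every $\delta>0$ there are a one-pixel instance, an initial map and an integer $k_0$ with the following property. For some errors $e_k\to0$ having a random component of radius $(\log(k+k_0))^{-1-\delta}$, the iterates converge with probability at least $1/2$ to a point that is not a local minimum.*

*Proof.* See Appendix C.

Part (a) shows that [1, Theorem 4.1] is false as stated, and that a random initial map does not repair it.

## 5. Applications

### 5.1. Stereo Registration

Condition (K2) holds for all images satisfying (A3) with each of the following weights.

- $\omega(u)=(1+u)^{-\nu}$ with rational $\nu>0$. This includes the Charbonnier, Cauchy and Geman–McClure losses. For the pixel in (A3), $f_i'$ is analytic on $\mathbb R$ and changes sign, so it is constant on no interval.
- $\omega(u)=(1-u)_+^{\nu}$ with integer $\nu\ge1$. This includes the biweight and triweight kernels. For the pixel in (A3), every polynomial piece of $f_i'$ on $Y$ has degree exactly $2\nu+1$.

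For these kernels and for the Gaussian, the solver tolerance may tend to zero at any speed. Coarse-to-fine schedules are also covered. If the bandwidths tend to positive limits at which (A3) holds, the update maps converge uniformly on $U$, so the discrepancy is a vanishing error.

To apply part (b), solve the $k$th system to accuracy $\varepsilon_k=1/\log(k+2)$. Then add $\varepsilon_k\xi_k$, where $\xi_k$ is a fresh standard normal vector. Definition 4.1 holds, and $e_k\to0$ because $\|\xi_k\|=O(\sqrt{\log k})$ almost surely.

### 5.2. Scanline Registration

When the pixels form a single row, the exact algorithm needs no admissibility condition.

**Theorem 5.1.** *Let $d=1$, let the neighborhood graph be a path, and let $e_k=0$. Under (A1)–(A3) alone, $D_k$ converges to a critical point of $E$ from every initial map.*

*Proof.* See Appendix D.

Here $E$ may have infinitely many critical values and need not have the Łojasiewicz property. The case of one pixel is one-dimensional mean shift [16]. The result is related to convergence theorems for tridiagonal flows [17] and for equilibria with a one-dimensional kernel [18]. Those theorems do not apply directly, since the second derivative of the prior changes sign and $E$ need not be twice differentiable.

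## 6. Conclusions

For admissible data terms, the KDC iteration converges under any vanishing errors. A random component of radius $1/\log k$ restores the conclusion claimed in [1], without a genericity assumption. On scanlines, the exact iterates converge under (A1)–(A3) alone.

We have not settled convergence for arbitrary convex profiles on two-dimensional grids, and Theorem 4.2 gives no rate. The lower bound in Theorem 4.3(b) uses biased errors. Faster decay may suffice for centered noise.

## Appendix

We use the following published results. "Definable" means globally subanalytic.

- **(F1) Ax's theorem** [9]. Let $\eta_1,\dots,\eta_r$, $r\ge1$, be real analytic functions on an interval, linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(\eta_1,\dots,\eta_r,e^{\eta_1},\dots,e^{\eta_r})$ has transcendence degree at least $r+1$ over $\mathbb R$.
- **(F2) Cells and choice** [19]. A definable set is a finite union of connected analytic cells, on which finitely many given definable functions may be taken analytic. A definable surjection has a definable section. The same statements hold in the semialgebraic category.
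- **(F3) Short paths.** In a definable family of compact sets, two points in one component of a member $S$ are joined in $S$ by a path of length at most $C\operatorname{diam}S$, with $C$ independent of $S$. Indeed, Hardt triviality and triangulation [19] give a definable family of connecting paths, and their coordinates have a bounded number of monotone pieces.
- **(F4) Łojasiewicz inequality** [20]. Near a critical point $D^*$ of a definable $C^1$ function, $|E(D)-E(D^*)|^\theta\le C\|\nabla E(D)\|$ for some $\theta\in(0,1)$.

A weight as in Definition 3.1 has convergent one-sided Puiseux expansions at every point, and so does its antiderivative. Hence $E$ and $T$ are definable on $U$ when the data term is admissible.

### A. Proof of Theorem 3.2

The gradient has the form

$$\nabla E=\nabla F+\sum_{m=1}^M h_m(q_m)\,e^{-q_m}\,\nabla q_m .\tag{5}$$

Here $F$ is the $C^1$ part of the data term that comes from $g_0$, so $\nabla F$ is semialgebraic. The $q_m$ are the polynomials $\|D(i)-D(l)\|^2/\sigma_d^2$ for $i\sim l$, and $\lambda_t\|D(i)-y_j\|^2/\sigma_s^2$ for $c_{ij}>0$, $t\ge1$. Each $h_m$ is semialgebraic and strictly positive on $[0,\infty)$.

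**Lemma A.1.** *Every $q_m$ is constant along every analytic arc of critical points.*

*Proof.* Let $\gamma$ be such an arc. Fix a value $q^\circ$ of $q=(q_m)$ on it, and put $w_m^\circ=e^{-q_m^\circ}$. Let $\mathcal R\subset\mathbb Z^M$ be the group of vectors $\nu$ for which $\nu\cdot q$ is constant on $\gamma$. Let $\Lambda=\mathcal R^\perp\subset\mathbb R^M$ and $r=\dim\Lambda$. Then $r$ is the rank over $\mathbb Q$ of the functions $q_m\circ\gamma$ modulo constants. Suppose that $r\ge1$.

We treat the exponentials as free variables $w\in(0,\infty)^M$. Let $\mathcal L$ be the set of pairs $(q(D),w)$ such that

$$\nabla F(D)+\sum_m h_m(q_m(D))\,w_m\nabla q_m(D)=0,\tag{6}$$

$$\nu\cdot(q(D)-q^\circ)=0,\qquad\prod_m(w_m/w_m^\circ)^{\nu_m}=1\qquad(\nu\in\mathcal R).\tag{7}$$

A basis of $\mathcal R$ suffices in (7), so $\mathcal L$ is semialgebraic. It contains the curve $(q\circ\gamma,\,e^{-q\circ\gamma})$.

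We claim that $\dim\mathcal L\le r$. By (F2), choose a cell $Z\subset\mathcal L$ of top dimension on which a section $D=D(q,w)$ and all the functions $h_m(q_m)$ are analytic. Pairing (6) with $dD$ gives, on $Z$,

$$\sum_m h_m(q_m)\,w_m\,dq_m=-d(F\circ D).$$

The left side is therefore closed. Also $d(h_m(q_m))\wedge dq_m=0$, because $(q_m,h_m(q_m))$ takes values in a semialgebraic curve. Hence

$$\sum_m h_m(q_m)\,dw_m\wedge dq_m=0\quad\text{on }Z.\tag{8}$$

Fix a point of $Z$, and write its tangent vectors as $(\xi,\zeta)$, with $\xi_m=dq_m$ and $\zeta_m=dw_m/w_m$. By (7), the tangent space is a subspace of $\Lambda\times\Lambda$. By (8), it is isotropic for the form

$$\langle\zeta,\xi'\rangle-\langle\zeta',\xi\rangle,\qquad\text{where }\ \langle\zeta,\xi\rangle=\sum_m h_m(q_m)\,w_m\,\zeta_m\xi_m .$$

All coefficients are positive, so $\langle\cdot,\cdot\rangle$ is an inner product on $\Lambda$. The form is thus symplectic on a space of dimension $2r$, and an isotropic subspace has dimension at most $r$. This proves the claim.

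Consequently any $r+1$ coordinates satisfy a nonzero polynomial relation on $\mathcal L$. The functions $q_m\circ\gamma$ and $e^{-q_m\circ\gamma}$ then generate a field of transcendence degree at most $r$. This contradicts (F1), so $r=0$. ∎

Now split the critical set in $U$ into finitely many connected analytic cells. By the lemma, each $q_m$ is constant on each cell. It remains to show that each cell is a point.

Under (K1), every distance that enters a weight is constant on the cell. Hence $Q(\cdot|D)$ is the same for all $D$ in the cell, and so is its unique minimizer $T(D)=D$.

Under (K2), each scalar difference $D(i)-D(l)$, $i\sim l$, is constant on the cell. By (A2), a cell with more than one point contains a segment of translates $D^\circ+s\mathbf 1$. The gradient of the prior is constant along this segment. So $f_i'(D^\circ(i)+s)$ is constant in $s$ for every $i$, contrary to (K2). ∎

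### B. Proof of Theorem 4.2

**Part (a).** Since $T(D_k)\in Y^n$ and $e_k\to0$, we have $D_k\in U$ for large $k$.

Suppose that $E(D_k)$ does not converge. By Theorem 3.2, there is an interval $[a,b]$, $a<b$, strictly between its lower and upper limits, that contains no critical value of $E|_U$. On the compact set $U\cap\{a\le E\le b\}$ we have $\Delta\ge\Delta_0>0$. For large $k$,

$$a_+\|e_k\|^2<\min\{a_-\Delta_0^2,\ b-a\}.$$

By (3), $E(D_k)\le b$ then implies $E(D_{k+1})\le b$. This contradicts the choice of $[a,b]$.

So $E(D_k)$ converges, and (3) gives $\Delta(D_k)\to0$. Every cluster point is therefore critical. Also $D_{k+1}-D_k\to0$, so the set of cluster points is connected. Being finite, it is a single point.

**Part (b).** A local minimum that is an isolated critical point is strict. By part (a) and Theorem 3.2, it suffices to fix a critical point $D^*\in Y^n$ that is not a local minimum and to prove $\Pr(D_k\to D^*)=0$. Normalize $E(D^*)=0$.

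Choose a closed ball $V\subset U$ about $D^*$ that contains no other critical point. By (F4) and (2), we may assume that

$$|E|^\theta\le C\Delta\quad\text{and}\quad\|\nabla E\|\le2a_+\Delta\qquad\text{on }V.\tag{9}$$

Let $\ell\ge1$ be a Lipschitz constant of $\Delta$ on $U$, and put

$$c=\min\Big\{\frac1{2\ell},\ \frac{a_-}{40a_+}\Big\}.$$

*Step 1: the slow region.* For $\tau>0$, let $S_\tau=\{D\in V:\Delta(D)\le\tau\}$. These sets are compact neighborhoods of $D^*$, and they shrink to $D^*$ as $\tau\to0$.

They are connected for small $\tau$. To see this, note that $S_\tau$ has finitely many components, and a minimizer of $\Delta$ on one of them is a local minimizer of $\Delta$ on $V$. The set of local minimum values of $\Delta$ is countable and definable, hence finite. For small $\tau$, every component therefore contains a zero of $\Delta$, which must be $D^*$. By (F3), any two points of $S_\tau$ are joined within $S_\tau$ by a path of length $o(1)$ as $\tau\to0$.

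Let $P_\tau$ minimize $E$ on $S_\tau$. Since $D^*$ is not a local minimum, $E(P_\tau)<0$. For small $\tau$ we have $\Delta(P_\tau)=\tau$, since otherwise $P_\tau$ would be a second critical point in $V$. By the definition of $P_\tau$,

$$D\in V,\quad E(D)<E(P_\tau)\quad\Longrightarrow\quad\Delta(D)>\tau.\tag{10}$$

*Step 2: descent steps.* Call $D'=T(D)+e$ a *descent step* if $D\in V$, $\Delta(D)\ge\tau/2$ and $\|e\|\le c\tau$. By (3),

$$E(D)-E(D')\ge\tfrac12a_-\Delta(D)^2\ge a_-\tau^2/8.\tag{11}$$

Suppose also that $D'\in V$. Since $\|D'-D\|\le3\Delta(D)$, we have $\Delta(D')\le(1+3\ell)\Delta(D)$. Put $\Psi=\operatorname{sign}(E)|E|^{1-\theta}$. By (9) and (11),

$$\Psi(D)-\Psi(D')\ge\frac{(1-\theta)\,(E(D)-E(D'))}{\max\{|E(D)|,|E(D')|\}^{\theta}}\ge c_1\tau,$$

where $c_1>0$ does not depend on $\tau$.

Given $\eta>0$, choose a ball $B\subset V$ about $D^*$ on which the oscillation of $\Psi$ is at most $c_1\eta$. Any run of consecutive descent steps that stays in $B$ has at most $\eta/\tau$ steps.

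*Step 3: steering.* Suppose that before each step we choose a control $u$ with $\|u\|\le3\tau$, and that the error then satisfies $\|e-u\|\le c\tau$. We claim that for all small $\tau$ we can force an exit from $B$ within $4\eta/\tau$ steps, from any point of $B$. We proceed in three phases, and stop as soon as an exit occurs.

1. Use $u=0$ while $\Delta>\tau$. These are descent steps, so within $\eta/\tau+1$ steps the iterate exits or enters $S_\tau$.

2. Fix in advance a finite $c\tau$-net of $S_\tau$. For each net point, fix a path in $S_\tau$ to $P_\tau$ of length at most $\eta$. Take the first net point $Z_0$ within $c\tau$ of the iterate. Mark points $Z_0,\dots,Z_J=P_\tau$ on its path, at most $\tau$ apart, with $J\le\eta/\tau+1$. When $\|D-Z_i\|\le c\tau$, use $u=Z_{i+1}-T(D)$. This is allowed, because
$$\|u\|\le\tau+c\tau+\Delta(D)\le2\tau+(1+\ell)c\tau\le3\tau .$$
The next iterate is within $c\tau$ of $Z_{i+1}$. The phase ends at a point $D$ with $\|D-P_\tau\|\le c\tau$.

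3. Use $u=0$ from now on. We have $\Delta(D)\ge\tau-\ell c\tau\ge\tau/2$. On the segment from $P_\tau$ to $D$ we have $\|\nabla E\|\le4a_+\tau$, so
$$E(D)\le E(P_\tau)+4a_+c\tau^2\le E(P_\tau)+a_-\tau^2/10.$$
By (11), the next iterate has energy below $E(P_\tau)$. By (10) and (11), every later step is a descent step until the exit. The exit occurs within $\eta/\tau+1$ steps.

The total is at most $3\eta/\tau+3\le4\eta/\tau$ for small $\tau$, as claimed.

*Step 4: probability.* There is $c_2>0$ such that $\varepsilon_{2^{j+1}}\ge4c_2/j$ for large $j$. Hence $\varepsilon_{2^{j+1}}\ge\varepsilon_{2^j}/2$ for infinitely many $j$, since otherwise these numbers would decay geometrically in $j$. For such $j$, put $\tau=\varepsilon_{2^{j+1}}/4$. Then

$$\tau\ge c_2/j,\qquad 4\tau\le\varepsilon_k\le8\tau\quad(2^j\le k\le2^{j+1}).$$

Let $u$ be a control determined by the past, with $\|u\|\le3\tau$. By Definition 4.1, the event $\|e_k-u\|\le c\tau$ has conditional probability at least $p_0=p\,(c/8)^N$ in this range of $k$.

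Neither $p_0$ nor $c_2$ depends on $\eta$. Fix $\eta$ so small that $p_0^{4\eta/c_2}\ge2^{-1/2}$, and let $B$ be the corresponding ball. Put $L_j=\lfloor4\eta/\tau\rfloor=O(j)$. By Step 3, an iterate in $B$ exits during a block of $L_j$ steps with conditional probability at least $p_0^{L_j}\ge2^{-j/2}$. Splitting the range of $k$ into such blocks gives

$$\Pr\big(D_k\in B\text{ for all }2^j\le k\le2^{j+1}\big)\le(1-2^{-j/2})^{\lfloor2^j/L_j\rfloor}.$$

The right side tends to zero along the chosen $j$. So for each $k_1$, the probability that $D_k\in B$ for all $k\ge k_1$ is zero. Hence $\Pr(D_k\to D^*)=0$. ∎

### C. Proof of Theorem 4.3

*The images.* Fix an even integer $\mu\ge2$, and let $X$ be normal with mean $0$ and variance $1/2$. The vector $(\mathbb EX^s)_{s=0}^{\mu+1}$ is interior to the convex cone generated by the vectors $(y^s)_{s=0}^{\mu+1}$, $y\in\mathbb Q$. Otherwise, separation would give a nonzero, non-negative polynomial with non-positive mean.

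Increase the last coordinate slightly. The new vector is interior to the cone generated by finitely many rational points, which we enlarge to consecutive points $y_j$ of a lattice $H^{-1}\mathbb Z$. It is therefore a combination of all the vectors $(y_j^s)_s$ with coefficients $b_j>0$.

Put $c_j=b_je^{y_j^2}$ and $\sigma_s=1$. Since $\mathbb Ee^{2zX}=e^{z^2}$,

$$f(z)=-\sum_jc_je^{-(z-y_j)^2}=-e^{-z^2}\sum_jb_je^{2zy_j}=-1-\kappa z^{\mu+1}+O(z^{\mu+2})$$

with $\kappa>0$. A constant reference image and suitable real gray levels in the target give $c_{ij}=c_j$, up to an irrelevant common factor. Multiplying lengths by $H$ puts the targets on consecutive integers.

The one-pixel update $m(z)$ is a weighted mean of the $y_j$. It is increasing, because its derivative is twice the corresponding variance. By (2),

$$m(z)=z+\kappa'z^\mu+O(z^{\mu+1}),\qquad\kappa'>0.$$

The zero map is not a local minimum of $E$, since small positive constant maps have lower energy.

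**Part (a).** With $W_i=\sum_jw^d_{ij}>0$, the update $D'=T(D)$ solves

$$W_i\big(D'(i)-m(D(i))\big)+\sum_{l\sim i}w^s_{il}\big(D'(i)-D'(l)\big)=0 .$$

Evaluating this at the largest and smallest $D'(i)$ gives

$$\min_l m(D(l))\le D'(i)\le\max_l m(D(l)).$$

For small $r>0$, the iterates $m^k(-r)$ increase to $0$. Thus every $D_0\in(-r,0)^n$ satisfies $m^k(-r)\le D_k(i)\le0$, and $D_k\to0$.

**Part (b).** Choose $\mu$ with $(1+\delta)(1-1/\mu)>1$. Take $n=1$, $D_0=0$ and $\varepsilon_k=(\log(k+k_0))^{-1-\delta}$. At each step toss a fair coin. On heads, draw $e_k$ uniformly from $[-\varepsilon_k,\varepsilon_k]$. On tails, put $e_k=-4\varepsilon_k\operatorname{sign}D_k$. Definition 4.1 holds with $p=1/2$.

Choose $C$ with $|m(z)-z|\le C|z|^\mu$ near $0$. Put $r_k=(\varepsilon_k/(2C))^{1/\mu}$ and $G_k=|D_k|/\varepsilon_k$. Let $k^*$ be the first $k$ with $|D_k|>r_k$.

For $k<k^*$ we have $|m(D_k)-D_k|\le\varepsilon_k/2$. If $k_0$ is large, then also $(\varepsilon_k/\varepsilon_{k+1}-1)(r_k/\varepsilon_k+5)\le1/2$ for all $k$. It follows that, for $k<k^*$:

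- if $G_k<4$, then $G_{k+1}\le6$;
- if $G_k\ge4$, then $G_{k+1}\le G_k+2$ on heads and $G_{k+1}\le G_k-3$ on tails.

Choose $\lambda>0$ with $\beta=(e^{2\lambda}+e^{-3\lambda})/2<1$. The numbers $v_k=\mathbb E[e^{\lambda G_k}\mathbf 1_{\{k^*\ge k\}}]$ satisfy $v_0=1$ and $v_{k+1}\le\beta v_k+e^{6\lambda}$. Hence $v_k\le e^{6\lambda}/(1-\beta)$, and Markov's inequality gives

$$\Pr(k^*<\infty)\le\frac{e^{6\lambda}}{1-\beta}\sum_{k\ge0}e^{-\lambda r_k/\varepsilon_k}.$$

The ratio $r_k/\varepsilon_k$ is a constant multiple of $(\log(k+k_0))^{(1+\delta)(1-1/\mu)}$. This exponent exceeds one, so the series converges, and the bound is below $1/2$ for large $k_0$. On the event $k^*=\infty$ we have $D_k\to0$. ∎

### D. Proof of Theorem 5.1

Write $x_i=D(i)$ and $R(z)=\alpha_0(1-e^{-z^2/\sigma_d^2})$, so that

$$E=\sum_i f_i(x_i)+\sum_{i<n}R(x_{i+1}-x_i).$$

By (3), $E(D_k)$ decreases to a limit $E^*$ and $\Delta(D_k)\to0$. The set $\Omega$ of cluster points is therefore compact and connected, and it consists of critical points of energy $E^*$. Suppose that it has more than one point.

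*Cutting the path.* The function $R''$ has exactly two zeros, both simple. Call an edge *flat* at $x$ if $R''(x_{i+1}-x_i)=0$. Choose $P\in\Omega$ with the fewest flat edges. In a small ball $O$ about $P$, every point of $\Omega$ has the same flat edges as $P$, with the same differences across them. On every other edge, $|R''|$ is bounded away from zero throughout $O$.

Cut the path at the flat edges into blocks. On each cut edge $e$, write $R$ as its tangent line at the difference given by $P$, plus a remainder $\chi_e$. This remainder vanishes to order exactly three, so $|\chi_e|\le C|\chi_e'|^{3/2}$ on $O$, after shrinking $O$. Distributing the affine terms among the blocks gives

$$E(x)=\sum_bE_b(x^b)+\sum_e\chi_e ,$$

where $x^b$ denotes the coordinates in block $b$. Each $\nabla E_b$ is Lipschitz on $O$ and vanishes on $\Omega\cap O$.

*Propagation within a block.* Let block $b$ consist of the pixels $l,\dots,r$. For $l\le i<r$, the variable $x_{i+1}$ enters $\partial_iE_b$ only through $-R'(x_{i+1}-x_i)$, and $R'$ has a Lipschitz inverse there. Induction on $i$ gives, for $x,\tilde x\in O$,

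$$\|x^b-\tilde x^b\|\le C\Big(|x_l-\tilde x_l|+\sum_{l\le i<r}|\partial_iE_b(x^b)-\partial_iE_b(\tilde x^b)|\Big).\tag{12}$$

The analogous estimate holds from the right end. So two points of $\Omega\cap O$ that agree at one end of a block agree on that block. The differences across cuts are fixed, so they then agree everywhere.

Since $\Omega$ is a continuum with more than one point, $\Omega\cap O$ contains a continuum $\Gamma$ with more than one point. The left end coordinate of each block is injective on $\Gamma$, and so maps $\Gamma$ homeomorphically onto an interval. Thus $\Gamma$ is an arc. By (12), each block of $\Gamma$ is a Lipschitz curve of critical points of $E_b$, so $E_b$ is constant on $\Gamma$. Let $P'\in\Gamma$ be a point other than an endpoint.

*A gradient inequality at $P'$.* Let $x$ be close to $P'$, and put $s=\|\nabla E(x)\|$. We pass through the blocks from left to right. Suppose that $|\chi_e'|\le Cs$ on the cut to the left of $b$; for the first block there is no such cut. Then $|\partial_iE_b(x^b)|\le Cs$ for $l\le i<r$.

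Choose $\tilde x\in\Gamma$ with $\tilde x_l=x_l$. By (12), $\|x^b-\tilde x^b\|\le Cs$. Since $\nabla E_b(\tilde x^b)=0$,

$$\|\nabla E_b(x^b)\|\le Cs,\qquad|E_b(x^b)-E_b(\tilde x^b)|\le Cs^2 .$$

Comparing $\partial_rE$ with $\partial_rE_b$ now gives $|\chi_e'|\le Cs$ on the cut to the right of $b$, which continues the induction. Summing over blocks and cuts, we obtain

$$|E(x)-E^*|\le C\|\nabla E(x)\|^{3/2}\quad\text{near }P'.\tag{13}$$

*Conclusion.* The rest is the argument of [2]. Put $u_k=E(D_k)-E^*$. If some $u_k=0$, the sequence is stationary from then on, by (3). Otherwise (2), (3) and (13) show that, whenever $D_k$ is near $P'$,

$$u_k^{1/3}-u_{k+1}^{1/3}\ge\tfrac13u_k^{-2/3}a_-\Delta(D_k)^2\ge c'\|D_{k+1}-D_k\|$$

for a constant $c'>0$. Start at an index where $\|D_k-P'\|$ and $u_k$ are both small enough. Summing this inequality shows that the iterates never leave the neighborhood of $P'$ and have finite total length. In either case the sequence converges, contrary to the assumption on $\Omega$. ∎
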